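# Multiplicative Updates for Convex Quadratic Programming and the Generalized Elastic Net Have Triply Exponential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative updates of Sha, Saul and Lee are a standard solver for nonnegative quadratic programming. They underlie algorithms for the nonnegative lasso, the nonnegative elastic net and the arbitrary rectangle-range generalized elastic net (ARGEN). We show that their worst-case number of iterations in dimension $p$ is $2^{2^{2^{\Theta(p)}}}$. For the lower bound we construct strictly convex problems with $O(p)$-bit integer entries on which the updates, started from the all-ones vector, remain a factor $2^p$ above the optimal value for $2^{2^{2^{p/10}}}$ iterations. The upper bound allows a singular Hessian, a rectangle constraint and a weighted $l_1$ penalty, so it also proves that the ARGEN algorithm converges to the optimal value. Doubly exponentially many iterations are needed even on tridiagonal problems whose condition number is arbitrarily close to one.

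**MSC2020 subject classifications:** Primary 90C20, 68Q25; secondary 62J07

## 1 Introduction

Penalized regression with sign or range constraints leads to convex quadratic programs over an orthant or a rectangle. Multiplicative updates are a popular way to solve them, since they need no step size, keep the iterates feasible and never increase the objective. Following the work of Lee and Seung [12] on matrix factorization, Sha, Saul and Lee [17] found such an update for a Hessian with entries of both signs and used it to train support vector machines. Wu et al. [20] and Wu and Yang [19] adopted it for the nonnegative lasso and the nonnegative elastic net.

Given a design matrix $X$ and a response $Y$, the ARGEN estimator of Ding, Peng, Song and Chen [6] is

$$\widehat\beta=\arg\min_{\beta\in[s,t]}\ \|Y-X\beta\|_2^2+\lambda^{(1)}\mathrm w'|\beta|+\lambda^{(2)}\beta'\Sigma\beta. \tag{1.1}$$

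For finite $s$, the substitution $v=\beta-s$ gives a problem of the form

$$\min_{v\in[0,l]}\ F(v)=\tfrac12v'Av+b'v+d'|v-v^0|, \tag{1.2}$$

where $A$ is positive semi-definite, $d,v^0\ge0$ and $l>0$. The algorithm MU-QP-RR-W-$l_1$ of [6] extends the Sha–Saul–Lee update to (1.2).

The existing theory is qualitative or asymptotic. Sha et al. [16] proved convergence when $A$ is positive definite, $d=0$ and $l=\infty$, and [17] studies the rate near the solution. Related updates are analyzed in [2, 11, 21]. When $A$ has no negative entries, the update is the image space reconstruction algorithm, for which we refer to [8]. For (1.2), Theorem 3.1 of [6] shows that a step lowers $F$ unless the iterate is a fixed point. This alone does not give convergence to the minimum, because a minimizer over any coordinate face is also a fixed point. When $A$ has entries of both signs, we know of no earlier upper or lower bound on the number of iterations in terms of the input.

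This paper gives both. Our contributions are the following.

1. We prove an explicit iteration bound for (1.2), triply exponential in $p$. It implies convergence to the optimal value whenever the sublevel sets are bounded (Theorem 2.2).
2. We show that $2^{2^{p-2}}$ iterations can be necessary for the nonnegative elastic net with the first-difference design, from every start in $(0,1]^p$ (Theorem 3.2). For ten predictors this is $2^{256}$.
3. Our main result is a triply exponential lower bound (Theorem 3.3). Both lower bounds apply to the original Sha–Saul–Lee update and to the square-root update of Ding, Li and Jordan [5].

For comparison, convex quadratic programming is solvable in polynomial time, and enumerating all faces takes singly exponential time. The known bad examples for the simplex method [10], Wolfe's method [4] and the lasso path [14] are singly exponential. Slow passages that compound one another appear in the lower bounds of Du et al. [7] for gradient descent and of Li et al. [13] for softmax policy gradient, both on nonconvex objectives. Chen et al. [3] show that mirror descent stalls if it is started close enough to the boundary. In our examples the objective is convex, the start is fixed, and the algorithm drives itself to the boundary.

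We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, entrywise for vectors and matrices. A prime denotes the transpose, $\|x\|_A^2=x'Ax$, and $F^*$ is the minimum of $F$. All statements concern exact arithmetic.

Section 2 defines the algorithm and states the upper bound. Section 3 states the lower bounds, and Section 4 concludes. The proofs of the theorems are in the Appendix.

## 2 The Multiplicative Updates

### 2.1 Definition

Assume $A_{ii}>0$ for all $i$. For $v\in[0,l]$, put $a_i=(A^+v)_i$ and $c_i=(A^-v)_i$. If $v_i>0$, define for $\xi\in\mathbb R$

$$\rho_i(\xi)=\frac{-\xi+\sqrt{\xi^2+4a_ic_i}}{2a_i},\qquad \pi_i(\xi)=\frac{c_i+\xi^-}{a_i+\xi^+}=1-\frac{(Av)_i+\xi}{a_i+\xi^+}.$$

The algorithm of [6] starts from a positive $v^{(1)}\in[0,l]$ and sets $v^{(m+1)}=U(v^{(m)})$, where

$$U_i(v)=\min\Big\{l_i,\ \operatorname{median}\big(v_i\rho_i(b_i+d_i),\ v_i^0,\ v_i\rho_i(b_i-d_i)\big)\Big\}. \tag{2.1}$$

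A zero coordinate stays zero. For $d=0$ and $l=\infty$, this is the Sha–Saul–Lee update $U_i(v)=v_i\rho_i(b_i)$. By *step $m$* we mean the passage from $v^{(m)}$ to $v^{(m+1)}$.

Let $h_i(x)=b_ix+d_i|x-v_i^0|$. The next lemma rests on the auxiliary function of [17, 6].

**Lemma 2.1.** *Let $u=U(v)$.*

*(i) $F(v)-F(u)\ge\frac12\sum_iA_{ii}(u_i-v_i)^2$.*

*(ii) If $u_i>0$, then for all $x\in[0,l_i]$,*
$$h_i(x)-h_i(u_i)+\Big(\frac{a_iu_i}{v_i}-\frac{c_iv_i}{u_i}\Big)(x-u_i)\ge0.$$

*(iii) $\rho_i(\xi)$ lies between $\pi_i(\xi)$ and $\sqrt{\pi_i(\xi)}$.*

*Proof.* We may discard the zero coordinates of $v$. Let
$$G_i(x)=\frac{a_ix^2}{2v_i}-c_iv_i\log\frac{x}{v_i}+h_i(x),$$
with the logarithm omitted if $c_i=0$. Differentiating on either side of $v_i^0$ shows that $u_i$ minimizes $G_i$ on $[0,l_i]$. Part (ii) is the optimality condition.

Apply the inequalities
$$2u_iu_j\le \frac{u_i^2v_j}{v_i}+\frac{u_j^2v_i}{v_j},\qquad u_iu_j\ge v_iv_j\Big(1+\log\frac{u_iu_j}{v_iv_j}\Big)$$
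to the positive and the negative entries of $A$, respectively. They give $F(u)\le\sum_iG_i(u_i)-\frac12v'A^-v$, and equality holds with $v$ in place of $u$. Since $G_i$ is strongly convex with modulus $a_i/v_i\ge A_{ii}$, part (i) follows.

For (iii), drop the index and assume $\rho>0$, since otherwise $\rho=\pi=0$. If $\xi\ge0$, then $c=a\rho^2+\xi\rho$ lies between $(a+\xi)\rho$ and $(a+\xi)\rho^2$. If $\xi<0$, then $c+|\xi|$ lies between $c/\rho+|\xi|=a\rho$ and $c+|\xi|\rho=a\rho^2$. In both cases $\pi$ lies between $\rho$ and $\rho^2$. ∎

### 2.2 Convergence and Iteration Bound

We say that an instance has *size $H\ge1$* if every nonzero number among $A_{ij}$, $b_i\pm d_i$, $v_i^0$, $l_i$ and $v_i^{(1)}$ has absolute value in $[1/H,H]$.

**Theorem 2.2.** *Consider an instance of size $H$. Let $0<\varepsilon\le1$, and let $W\ge2^{p+10}H/\varepsilon$ be an integer. Then the iterates of (2.1) satisfy $F(v^{(m)})-F^*\le\varepsilon$ for all*
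$$m\ \ge\ W^{\,280\,(2p)^{2^{p+1}+1}}.$$

Suppose that some $l_i$ are infinite but the set $\{F\le F(v^{(1)})\}$ lies in $[0,R]^p$. Replacing $l_i$ by $\min\{l_i,R\}$ changes neither the iterates nor $F^*$. Hence $F(v^{(m)})\to F^*$ whenever this set is bounded. For ARGEN with finite $s$, this covers bounded rectangles, positive $l_1$ penalties on all coefficients, and positive definite $X'X+\lambda^{(2)}\Sigma$.

The proof, in Appendix A, has two parts. First, after $m$ steps no coordinate needed at the optimum is smaller than $W^{-(4m)^p}$, which limits the length of a stall. Second, stalls can occur near at most $2^p$ values of $F$.

A positive floor, as used by Gillis and Glineur [9] in matrix factorization, makes the bound polynomial in $W$. We have not tried to optimize the exponents.

**Proposition 2.3.** *In Theorem 2.2, replace $U_i$ by $\max\{2W^{-5},U_i\}$. Then $F(v^{(m)})-F^*\le\varepsilon$ for all $m\ge W^{24}$. For this statement it suffices that $W\ge 2^{10}pH/\varepsilon$.*

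## 3 Lower Bounds

### 3.1 Split-gradient Sequences

In this section $d=0$ and $l=\infty$, and $F$ may include an additive constant. On the orthant, an $l_1$ penalty is part of the linear term $b'v$.

**Definition 3.1.** A sequence with $v^{(1)}>0$ is a *split-gradient sequence* for $F$ if, for all $m$ and $i$,
$$v_i^{(m+1)}=v_i^{(m)}\left(\frac{(A^-v^{(m)})_i+b_i^-}{(A^+v^{(m)})_i+b_i^+}\right)^{\theta_{i,m}}\quad\text{for some }\theta_{i,m}\in[\tfrac12,1], \tag{3.1}$$
and
$$F(v^{(m)})-F(v^{(m+1)})\ge\tfrac12\sum_iA_{ii}\big(v_i^{(m+1)}-v_i^{(m)}\big)^2. \tag{3.2}$$

By Lemma 2.1, the Sha–Saul–Lee iterates form such a sequence. So do the iterates of the update in [5], which takes $\theta_{i,m}=\frac12$. To verify (3.2) for it, use $x\le(x^2/v_i+v_i)/2$ and $x\ge v_i(1+\log(x/v_i))$ on the linear terms. The proof of Lemma 2.1(i) then applies with $a_i+b_i^+$, $c_i+b_i^-$ and a constant in place of $a_i$, $c_i$ and $h_i$.

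### 3.2 Doubly Exponential Time on Tridiagonal Problems

Consider the nonnegative elastic net with the first-difference design,
$$F(v)=\tfrac12(v_1-\gamma\lambda)^2+\tfrac12\sum_{i=2}^p(v_i-v_{i-1})^2+\lambda\sum_{i=1}^pv_i+\tfrac\mu2\|v\|_2^2, \tag{3.3}$$
and let $v^*$ be its minimizer over $v\ge0$.

**Theorem 3.2.** *Let $p\ge2$ and $\lambda=2(2\gamma^2)^8$. For every split-gradient sequence for (3.3) with $v^{(1)}\in(0,1]^p$ and every $m\le2^{2^{p-2}}$, the following hold.*

*(i) If $\mu=0$ and $\gamma=16p^2$, then $F(v^{(m)})\ge2F^*$.*

*(ii) If $\mu>0$ and $\gamma=2(2+\mu)^p$, then $v_p^{(m)}\le\lambda/2$, whereas $v_p^*\ge\lambda$.*

In (i) the data are integers of polynomial magnitude. In (ii) the condition number of $A$ is at most $1+4/\mu$. The proof is given in Appendix B.

The cause is simple. A coordinate with $b_i>0$ is multiplied by roughly $c_i/b_i$ when it is small. If its neighbors stay exponentially small for $T$ steps, it falls to about $e^{-T^2}$, and it then needs about $T^2$ steps to recover.

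### 3.3 Triply Exponential Time

In (3.3) each coordinate squares the running time once. Our main result shows that the same coordinates can be made to do so exponentially often.

**Theorem 3.3.** *For every sufficiently large $p$, there is a strictly convex objective*
$$F(v)=\|Y-Xv\|_2^2+\mathrm w'v+v'\Sigma v,\qquad v\in[0,\infty)^p,$$
*with the following properties. The matrix $X$ has at most $p$ rows, $\mathrm w\ge0$, $\Sigma$ is diagonal and nonnegative, and all entries are integers with $O(p)$ bits. Every split-gradient sequence for $F$ with $v^{(1)}=(1,\dots,1)'$ satisfies*
$$F(v^{(m)})\ \ge\ 2^p\max\{1,F^*\}\qquad\text{for all } m\le2^{2^{2^{p/10}}}.$$

The initial sublevel set of this instance lies in a cube of side $2^{O(p)}$, so a finite $l$ can be imposed without effect. Together with Theorem 2.2, this gives the following.

**Corollary 3.4.** *Fix a sufficiently large constant $C$. Let $\mathcal T(p)$ be the largest number of iterations that (2.1) needs to reach $F-F^*\le\frac12$ on an instance of dimension $p$ and size $2^{Cp}$. Then, as $p\to\infty$,*
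$$p/10\ \le\ \log_2\log_2\log_2\mathcal T(p)\ \le\ (1+o(1))\,p.$$

To prove Theorem 3.3, we make the iterates follow an exponentially long edge path of a linear program. The path comes from repeated folding, a device familiar from [1, 18]. Exponentially long parametric paths go back to [15].

One such path is not enough. A coordinate whose partial derivative stays negative recovers within a time polynomial in the time already spent, and then opens a shortcut. We therefore run two copies of the path with interleaved vertices. While one copy waits at a vertex, the idle coordinates of the other sink so far that the next wait is roughly the square of the present one. The costs are chosen so that the intended coordinate always recovers first. The complete proof is in Appendix C.

## 4 Conclusion and Future Perspectives

We have shown that the multiplicative updates for (1.2) reach the optimal value whenever the sublevel sets are bounded, and that their worst-case iteration count is triply exponential in the dimension. Monotone descent therefore gives no useful guarantee on running time, and a small condition number does not repair this. The slow examples pass through numbers far below the floating-point range, and a coordinate rounded to zero never moves again. Implementations should use a floor, which by Proposition 2.3 gives a bound polynomial in $p$, $H$ and $1/\varepsilon$.

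Several questions remain open. Theorem 3.2 holds for all starts in $(0,1]^p$, while Theorem 3.3 uses a fixed start, and we do not know whether it holds for a random one. The constant in the top exponent is determined only within a factor of ten. Our results also do not cover updates that add a positive constant to the numerator and denominator of (3.1).

## Appendix A. Proofs of Theorem 2.2 and Proposition 2.3

On $[0,l]$ we have $a_i+c_i\le pH^2$, and $F$ is $2p^2H^2$-Lipschitz for $\|\cdot\|_\infty$. In particular, $F$ varies by at most $2p^2H^3$. Also $pH\le W/1000$.

For $0<\delta\le\frac12$, call a step from $v$ to $u=U(v)$ *$\delta$-quiet* if $\|u-v\|_\infty\le\delta^2$. By Lemma 2.1(i), any other step lowers $F$ by more than $\delta^4/(2H)$. Hence
$$\text{fewer than }W^4\delta^{-4}\text{ steps are not }\delta\text{-quiet.} \tag{A.1}$$

For each $P\subseteq\{1,\dots,p\}$, fix a minimizer $v^P$ of $F$ over $\{w\in[0,l]:w_i=0\text{ for }i\in P\}$.

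**Lemma A.1.** *Suppose that the step from $v$ is $\delta$-quiet, and let $P=\{i:v_i\le\delta\}$. Then*
$$|F(v)-F(v^P)|\le W^3\delta,\qquad\|A(v-v^P)\|_\infty\le W^2\sqrt\delta.$$

*Proof.* Let $\hat u$ be $u=U(v)$ with its coordinates in $P$ set to zero, so that $\|\hat u-v\|_\infty\le\delta$. For $i\notin P$ we have $|u_i/v_i-1|\le\delta$, and so
$$\Big|\frac{a_iu_i}{v_i}-\frac{c_iv_i}{u_i}-(A\hat u)_i\Big|\le3pH^2\delta.$$
Expanding $F$ around $\hat u$ and using Lemma 2.1(ii), we get for every $w\in[0,l]$
$$F(w)-F(\hat u)\ge\tfrac12\|w-\hat u\|_A^2-3p^2H^3\delta+\sum_{i\in P}\big[(A\hat u)_iw_i+h_i(w_i)-h_i(0)\big]. \tag{A.2}$$
For $w=v^P$, the sum vanishes and the left side is nonpositive. Thus $0\le F(\hat u)-F(v^P)\le3p^2H^3\delta$ and $\|v^P-\hat u\|_A^2\le6p^2H^3\delta$. The claims follow from $\|\hat u-v\|_\infty\le\delta$ and $\|Ax\|_\infty\le\sqrt H\,\|x\|_A$. ∎

Let $\bar b_i\in\{b_i\pm d_i\}$ be the right derivative of $h_i$ at $0$. Join $i$ and $j$ by an edge if $A_{ij}<0$. Let $\mathcal R$ be the union of the connected components that contain an index with $\bar b_i<0$.

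**Lemma A.2.** *Some minimizer of $F$ is supported on $\mathcal R$. Moreover, $v_i^{(m)}\ge W^{-(4m)^p}$ for all $i\in\mathcal R$ and all $m$.*

*Proof.* If $i\notin\mathcal R$, then $h_i$ is nondecreasing and $A_{ij}\ge0$ for all $j\in\mathcal R$. Since $A$ is positive semi-definite, setting all coordinates outside $\mathcal R$ to zero does not increase $F$.

Treating the cases $v_i^0=0$ and $v_i^0>0$ separately in (2.1) gives
$$U_i(v)\ge\min\{1/H,\ v_i\rho_i(\bar b_i)\}. \tag{A.3}$$
By Lemma 2.1(iii), $\rho_i(\bar b_i)\ge\min\{1,\pi_i(\bar b_i)\}$. We have $\pi_i(\bar b_i)\ge W^{-3}$ if $\bar b_i<0$, and $\pi_i(\bar b_i)\ge W^{-3}v_j$ if $A_{ij}<0$.

Put $E_i(m)=\max\{1,-\log_Wv_i^{(m)}\}$, so that $E_i(1)=1$. At step $m$, this quantity grows by at most $3$ in the first case and by at most $4E_j(m)$ in the second. By induction on $k$, an index at distance $k$ from $\{j:\bar b_j<0\}$ has $E_i(m)\le(4m)^{k+1}$. Finally, $k\le p-1$. ∎

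**Lemma A.3.** *If $F(v^{(T)})>F^*+\varepsilon$ and $S=W^5(4T)^p$, then one of the steps $T,\dots,T+S$ lowers $F$ by more than $W^{-65}$.*

*Proof.* Otherwise all these steps are $\delta$-quiet for $\delta=W^{-16}$. Apply (A.2) at $v=v^{(T)}$, with $w$ a minimizer supported on $\mathcal R$. Since $h_i(w_i)-h_i(0)\ge\bar b_iw_i$, we get
$$\sum_{i\in P}\big((A\hat u)_i+\bar b_i\big)w_i\le-\varepsilon/2.$$
So some $i\in\mathcal R$ has $v_i^{(T)}\le\delta$ and $(A\hat u)_i+\bar b_i\le-\varepsilon/(2pH)\le-4/W$.

For $T\le m\le T+S$, Lemma A.1 puts $(Av^{(m)})_i$ within $W^{-6}$ of one of $2^p$ fixed numbers. Consecutive values differ by at most $W^{-6}$. Their convex hull is therefore covered by $2^p$ intervals of length $3W^{-6}$, and has length at most $W^{-5}$. Hence $(Av^{(m)})_i+\bar b_i\le-1/W$ for all these $m$.

It follows that $\pi_i(\bar b_i)\ge1+W^{-3}$. By (A.3) and Lemma 2.1(iii),
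$$v_i^{(m+1)}\ge\min\{1/H,\ e^{W^{-4}}v_i^{(m)}\}.$$
If $v_i^{(m)}\in[\delta/2,\delta]$, this increase exceeds $\delta^2$, which is impossible. The coordinate starts at most at $\delta$ and moves by at most $\delta^2$ per step, so it stays below $\delta/2$. On the other hand, Lemma A.2 now gives $v_i^{(T+S)}\ge W^{-(4T)^p}e^{SW^{-4}}>1$, a contradiction. ∎

*Proof of Theorem 2.2.* Put $T_0=W^{280}$, $T_{k+1}=T_k^{2p}$ and $K=2^{p+1}+1$. Suppose that $F(v^{(T_K)})>F^*+\varepsilon$.

By Lemma A.3, each window $[T_k,T_{k+1})$ with $k<K$ contains a step that lowers $F$ by more than $W^{-65}$. By (A.1), it also contains a $W^{-69}$-quiet step. At the start of that step, $F$ is within $W^{-66}$ of some $F(v^P)$, by Lemma A.1.

The windows $k=0,2,\dots,2^{p+1}$ thus give $2^p+1$ values of $F$ that differ pairwise by more than $W^{-65}$. They must correspond to distinct sets $P$, but there are only $2^p$ such sets. ∎

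*Proof of Proposition 2.3.* Let $\delta=W^{-5}$. The modified update minimizes $G_i$ over $[2\delta,l_i]$. So Lemma 2.1(i) and (ii), (A.1) and Lemma A.1 hold on the smaller rectangle, with $P=\emptyset$. Their proofs use $W$ only through $pH\le W/1000$.

One of the first $W^{24}$ steps is $\delta$-quiet. At its start, $F$ is within $W^3\delta$ of the minimum over the smaller rectangle. That minimum is at most $F^*+4p^2H^2\delta$, and $W^3\delta+4p^2H^2\delta\le\varepsilon$. ∎

## Appendix B. Proof of Theorem 3.2

The following lemma is used again in Appendix C.

**Lemma B.1.** *Let $q_0,\dots,q_\ell$ be distinct coordinates of a split-gradient sequence, and let $\lambda>0$ and $Q>1$. Suppose that for $1\le i\le\ell$ the linear coefficient of $q_i$ is $\lambda$ and the corresponding entry of $A^-v$ is $q_{i-1}+q_{i+1}$, where $q_{\ell+1}:=0$. Suppose also that*
$$2q_i^{(m)}/\lambda\le Q\quad(i\ge0,\ m\ge1),\qquad 2q_i^{(1)}/\lambda\le Q^{-8}\quad(i\ge1).$$
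*Then $q_\ell^{(m)}\le\lambda/2$ for all $m\le2^{2^{\ell-1}}$.*

*Proof.* Let $L_i(m)=-\log_Q\max_{k\ge i}(2q_k^{(m)}/\lambda)$. Then $-1\le L_0\le L_1\le\dots\le L_\ell$. For $k\ge i\ge1$, the ratio in (3.1) for $q_k$ is at most $Q^{-L_{i-1}(m)}$. Therefore $L_i(m+1)\ge L_i(m)-1$ always, and
$$L_i(m+1)\ge L_i(m)+\tfrac12L_{i-1}(m)\qquad\text{if }L_{i-1}(m)\ge0.$$

Let $D_i=4\cdot2^{2^{i-1}}$. We claim that for each $i\ge1$ there is a time $m_i$ such that $L_i\ge0$ up to $m_i$ and $L_i(m_i)\ge D_i$. For $i=1$, take $m_1=1$.

If the claim holds for $i$, then $L_i(m_i+r)\ge D_i-r\ge0$ for $0\le r\le D_i$. For $i<\ell$, it follows that $L_{i+1}\ge0$ up to $m_{i+1}:=m_i+D_i$, and
$$L_{i+1}(m_{i+1})\ge\tfrac12\sum_{r=0}^{D_i-1}(D_i-r)\ge D_i^2/4=D_{i+1}.$$
This proves the claim. For $i=\ell$, we obtain $L_\ell\ge0$ up to time $m_\ell+D_\ell$. ∎

We now prove the theorem. In both cases $\gamma\ge\max\{p,\mu\}$, so
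$$F(v^{(1)})\le\tfrac12\gamma^2\lambda^2+\tfrac p2(1+2\lambda+\mu)\le\gamma^2\lambda^2.$$
By descent, $v_i^{(m)}\le\gamma^2\lambda$ for all $i$ and $m$. Lemma B.1 applies with $q_i=v_{i+1}$, $\ell=p-1$ and $Q=2\gamma^2$. It gives $v_p^{(m)}\le\lambda/2$ for $m\le2^{2^{p-2}}$.

In case (i), the $p$ residuals in (3.3) sum to $v_p-\gamma\lambda$. The Cauchy–Schwarz inequality gives $F(v^{(m)})\ge\gamma^2\lambda^2/(8p)=2p\gamma\lambda^2$. The constant vector with entries $\gamma\lambda$ has objective value $p\gamma\lambda^2$, which proves (i).

In case (ii), put $v_0^*=\gamma\lambda$. The condition $\nabla F(v^*)\ge0$ implies $(2+\mu)v_i^*+\lambda\ge v_{i-1}^*$ for $1\le i\le p$. Hence $v_i^*+\lambda\ge(v_{i-1}^*+\lambda)/(2+\mu)$, and so $v_p^*+\lambda\ge2\lambda$. ∎

## Appendix C. Proof of Theorem 3.3

For integers $n$ and $K$, put
$$B=2^{30},\qquad\Gamma=B^{2n},\qquad\eta=2^{-Kn},\qquad\Lambda=\log(1/\eta),\qquad\kappa_i=\eta(B/2)^i.$$
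The letter $M$ denotes a bound of the form $2^{Cn}$, where $C$ is an absolute constant that may change from line to line. It does not depend on $K$, on the time $m$ or on the index $j$ below. We fix $K$ so large that every such $M$ is at most $\eta^{-1/100}$, and then take $n$ large. In particular, $\eta\le\kappa_i\le1$ for $1\le i\le n$.

### C.1 The Instance

The vector $v$ has $9n+2$ coordinates:

- two variables $x$ and $\bar x$;
- a *switch* $z_k$ for each $k=(\sigma,i,\pm)$, where $\sigma\in\{0,1\}$ is its *block* and $i\in\{1,\dots,n\}$ is its *level*;
- a *brake* $y_k$ for each switch;
- a chain $q_1,\dots,q_n$, for which we put $q_0:=x$.

The two switches with the same block and level are *partners*. The *residuals* are the affine functions
$$\begin{aligned}
&x+\bar x-2^{n+2},\qquad y_k-z_k,\qquad q_i-q_{i-1},\\
&z_{\sigma,n,+}-z_{\sigma,n,-}-(x+1+2\sigma-2^{n+1}),\\
&z_{\sigma,i,+}-z_{\sigma,i,-}-(z_{\sigma,i+1,+}+z_{\sigma,i+1,-}-2^{i+1})\qquad(i<n).
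\end{aligned}$$
With the linear cost $\mathcal C(v)=\Gamma\bar x+\sum_{\sigma,i}B^i(z_{\sigma,i,+}+z_{\sigma,i,-})$, define
$$F(v)=\tfrac12\sum(\text{residual})^2+\eta\,\mathcal C(v)+\eta^2\Big(\sum_ky_k+\sum_{i=1}^nq_i\Big)+\tfrac12\eta^4\|v\|_2^2. \tag{C.1}$$

**The path.** Let
$$f_{\sigma,n}(x)=x+1+2\sigma-2^{n+1},\qquad f_{\sigma,i}(x)=|f_{\sigma,i+1}(x)|-2^{i+1}\quad(i<n).$$
If $0\le x+1+2\sigma\le2^{n+2}$, downward induction shows that $|f_{\sigma,i}(x)|$ is the distance from $x+1+2\sigma$ to the nearest odd multiple of $2^{i+1}$. In particular, it is at most $2^{i+1}$.

For $0\le x\le2^{n+2}$, let $V(x)$ be the point with first coordinate $x$ and
$$\bar x=2^{n+2}-x,\qquad z_{\sigma,i,\pm}=y_{\sigma,i,\pm}=f_{\sigma,i}(x)^\pm,\qquad q_i=x.$$
All residuals vanish at $V(x)$, and $V$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The function $\varphi(x)=\mathcal C(V(x))$ has slopes in $[-2\Gamma,-\Gamma/2]$, and
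$$F(V(x))\le\eta\varphi(x)+M\eta^2. \tag{C.2}$$

Let $N=2^n$, $x_0=0$ and $x_j=2j-1$ for $1\le j\le N$. The points $V(x_j)$ have integer coordinates, and $V$ is affine on each $[x_j,x_{j+1}]$. No $f_{\sigma,i}$ vanishes at $x_0$ or between consecutive $x_j$. At $x_j$ with $j\ge1$, exactly one vanishes, and it changes sign there. Its block is $\sigma_j\equiv j\pmod2$, and we denote its level by $i_j$.

For $j\ge1$, the *gate* $\mathcal G_j$ is the set of switches of block $\sigma_j$ and level at least $i_j$ that vanish along $V$ on $(x_{j-1},x_j)$. It has one member at each such level. Its member of level $i_j$, denoted by $k_j$, is the switch that becomes positive after $x_j$. Put $\mathcal G_0=\emptyset$.

Let $\mathcal S_j$ be the set of switches that vanish at $V(x_j)$ and are not in $\mathcal G_j$. Because the blocks alternate, $\mathcal G_{j+1}\subseteq\mathcal S_j$.

**Lemma C.1.** *Let $j<N$, and let $k\in\mathcal S_j$ or, if $j\ge1$, $k=k_j$. There is a vector $\Delta$ with $\|\Delta\|_\infty\le2$ along which all residuals are constant. It equals $1$ at $z_k$ and $y_k$, and its other nonzero entries lie in the support of $V(x_j)$. The number $\hat c_k=\mathcal C(\Delta)$ satisfies:*

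- *$\hat c_k\le-\Gamma/2$ if $k=k_j$;*
- *$\hat c_k\ge\Gamma/2$ if $k$ is the partner of $k_j$;*
- *$B^i\le\hat c_k\le3B^i$ otherwise, where $i$ is the level of $k$.*

*Proof.* In the first case, take the right derivative of $V$ at $x_j$. In the second, take minus the left derivative.

In the third case, let $\sigma$ be the block of $k$. Then $f_{\sigma,r}(x_j)\ne0$ for all $r\le i$. Raise both switches of level $i$ in this block by $1$. Going down the lower levels, change the positive switch by $\pm2$ so as to keep the residual of that level fixed. Change each brake like its switch. Then $\hat c_k=2B^i\pm2B^{i-1}\pm\dots\pm2B$. ∎

### C.2 Estimates along the Iterates

Let $v^{(1)}$ be $V(0)$ with its zero entries replaced by $\eta^{30}$, and consider any split-gradient sequence from it. We write $v$ for the current iterate and $g=\nabla F(v)$.

We have $F(v^{(1)})\le\eta\varphi(0)+M\eta^2\le M\eta$. All terms of (C.1) are nonnegative, and $A_{ii}\ge1$. Thus, at every time, all coordinates are at most $M$. All residuals, all entries of $g$ and all entries of $v^{(m+1)}-v^{(m)}$ are at most $M\eta^{1/2}$ in absolute value.

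**Distance from the path.** Put $\omega_{\sigma,i}=\min\{z_{\sigma,i,+},z_{\sigma,i,-}\}$ and $\omega=\sum_{\sigma,i}\omega_{\sigma,i}$. Let $e_{\sigma,i}=z_{\sigma,i,+}-z_{\sigma,i,-}-f_{\sigma,i}(x)$. Then
$$\big|z_{\sigma,i,+}+z_{\sigma,i,-}-|f_{\sigma,i}(x)|-2\omega_{\sigma,i}\big|\le|e_{\sigma,i}|.$$
Hence $|e_{\sigma,i-1}|\le|e_{\sigma,i}|+2\omega_{\sigma,i}+M\eta^{1/2}$. Since $e_{\sigma,n}$ is a residual,
$$|e_{\sigma,i}|\le2\sum_{r>i}\omega_{\sigma,r}+M\eta^{1/2}. \tag{C.3}$$
Using $2(B^i-\sum_{r<i}B^r)\ge1$, we conclude that whenever $x\le2^{n+2}$,
$$\|v-V(x)\|_\infty\le2\omega+M\eta^{1/2},\qquad F(v)\ge\eta\,\mathcal C(v)\ge\eta\big(\varphi(x)+\omega-M\eta^{1/2}\big). \tag{C.4}$$

**Depths.** The *depth* of a positive number $t$ is $D(t)=\log(1/t)$. Every coordinate has depth at least $-\Lambda$.

The linear coefficient of the switch $k=(\sigma,i,\pm)$ is
$$b_{z_k}=\pm\big(2^{i+1}-(1+2\sigma)\mathbf 1_{\{i=n\}}\big)-2^i\mathbf 1_{\{i>1\}}+\eta B^i,$$
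so $\frac34\,2^i\le|b_{z_k}|\le3\cdot2^i$. Its ratio in (3.1) is $1-g_{z_k}/\nu_k$, where
$$\nu_k=a_{z_k}+b_{z_k}^+=c_{z_k}+b_{z_k}^-+g_{z_k}\ge2^{i-1}.$$
Since $g_{z_k}$ is small, at every step
$$\text{the increment of }D(z_k)\text{ is }g_{z_k}/\nu_k\text{ times a factor in }[\tfrac13,2]. \tag{C.5}$$
In particular, this increment is at most $1$ in absolute value.

The ratio in (3.1) for the brake $y_k$ is
$$\frac{z_k}{(1+\eta^4)y_k+\eta^2}. \tag{C.6}$$
Its depth lies between $D(z_k)-2\Lambda$ and $D(z_k)+\Lambda$. So at every step
$$\max\{-3\Lambda,\ \tfrac12D(z_k)-3\Lambda\}\ \le\ \text{increment of }D(y_k)\ \le\ D(z_k)+\Lambda. \tag{C.7}$$

**Quiet steps.** In this appendix, a step is *quiet* if it lowers $F$ by at most $\eta^{14}$, and *loud* otherwise. There are at most $\eta^{-14}$ loud steps in total.

At a quiet step, (3.2) shows that a coordinate larger than $\eta^3$ changes by a relative amount of at most $\sqrt2\,\eta^4$. Its ratio $1-g_i/(a_i+b_i^+)$ is then within $5\eta^4$ of $1$. Therefore, at the start of a quiet step,
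$$\text{every coordinate satisfies }v_i\le\eta^3\text{ or }|g_i|\le\eta^3. \tag{C.8}$$

We say that $v$ is *at vertex $j$* if $\|v-V(x_j)\|_\infty\le\eta^{1/5}$.

**Lemma C.2.** *Consider a quiet step that starts at vertex $j<N$.*

*(i) If $k\in\mathcal S_j$, then $D(y_k)$ increases by at least $1$.*

*(ii) If $k\in\mathcal G_{j+1}$ has level $i$, then $D(z_k)$ increases by an amount in $[\kappa_i/100,\,100\kappa_i]$.*

*(iii) If $j\ge1$ and $k=k_j$, there are two possibilities. Either $z_k\le\eta^3$ and $D(z_k)$ decreases by at least $\kappa_{i_j}$, or $z_k\ge\eta$ and $D(y_k)$ decreases by at least $\Lambda/2$.*

*Proof.* Let $k$ and $\Delta$ be as in Lemma C.1, and let $i$ be the level of $k$. The residuals are constant along $\Delta$, so $|g'\Delta-\eta\hat c_k|\le M\eta^2$. By (C.8), the entries of $g$ on the support of $V(x_j)$ are at most $\eta^3$ in absolute value. Hence
$$|g_{z_k}+g_{y_k}-\eta\hat c_k|\le M\eta^2,\qquad\text{where }g_{y_k}=(1+\eta^4)y_k-z_k+\eta^2.$$
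If $y_k>\eta^3$, then $|g_{y_k}|\le\eta^3$. This forces $z_k>\eta^3$ and then $|g_{z_k}|\le\eta^3$, which contradicts $|\hat c_k|\ge1$. Thus
$$y_k\le\eta^3,\qquad|g_{z_k}-\eta\hat c_k-z_k|\le M\eta^2. \tag{C.9}$$

We also need an upper bound on $\nu_k$. Adding up the variables in the residuals that contain $z_k$ gives
$$a_{z_k}\le(2^{i+1}+2^{i+2})+(2^i+2^{i+1})+1\le10\cdot2^i.$$
So $2^{i-1}\le\nu_k\le13\cdot2^i$.

If $k\in\mathcal S_j$, then (C.9) gives $g_{z_k}>\eta^3$, so $z_k\le\eta^3$. The ratio (C.6) is at most $\eta$, which proves (i). If $k\in\mathcal G_{j+1}$, then in addition $\eta B^i/2\le g_{z_k}\le4\eta B^i$, and (C.5) proves (ii).

Now let $k=k_j$. If $z_k\le\eta^3$, then $g_{z_k}\le-\eta\Gamma/3$. By (C.5), $D(z_k)$ decreases by at least $\eta\Gamma/(117\cdot2^i)\ge\kappa_i$. If $z_k>\eta^3$, then $|g_{z_k}|\le\eta^3$, so (C.9) gives $z_k\ge\eta\Gamma/3$. The ratio (C.6) is then at least $1/\eta$. This proves (iii). ∎

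For $j\ge1$, gate $j$ is *closed* if $y_k\le\eta$ for all $k\in\mathcal G_j$. Gate $0$ is closed if $q_n\le\eta$.

**Lemma C.3.** *If $x^{(m-1)}\le x_j+\eta^{1/3}$ and gate $j$ is closed at time $m$, then $x^{(m)}\le x_j+\eta^{1/3}$.*

*Proof.* For $j=0$, the chain residuals give $x\le q_n+M\eta^{1/2}$.

For $j\ge1$, suppose that the conclusion fails. Steps are small, so $x_j+\eta^{1/3}<x^{(m)}<x_j+1$. Every switch in $\mathcal G_j$ is at most $M\eta^{1/2}$, because its brake is at most $\eta$. By (C.3), $|e_{\sigma_j,i_j}|\le M\eta^{1/2}$. This gives $z_{k_j}\ge x^{(m)}-x_j-M\eta^{1/2}>\eta^{1/3}/2$, a contradiction. ∎

### C.3 The Waiting Times

Put $T_0=\eta^{-100}$. Let $T_{j+1}$ be the first time $m\ge T_j$ such that step $m$ is quiet and $v^{(m)}$ is not at vertex $j$.

If $T_1=\infty$, the iterates are at vertex $0$ infinitely often. By descent, the bound (C.12) below then holds for all $m$. We may therefore assume $T_1<\infty$.

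**Lemma C.4.** *For $0\le j\le N$, the time $T_j$ is finite and the following hold.*

*(a) $x^{(m)}\le x_j+\eta^{1/3}$ for all $m\le T_j$, and $F(v^{(T_j)})\le\eta\varphi(x_j)+\eta^{3/2}$.*

*(b) If $j\ge1$, then $T_j\ge T_{j-1}^{3/2}$, and at time $T_j$ every $k\in\mathcal G_j$ of level $i$ satisfies*
$$D(z_k)\le200\kappa_iT_j,\qquad\kappa_iT_j^2/500\le D(y_k)\le200\kappa_iT_j^2.$$

*Proof.* Apply Lemma B.1 to $q_0,\dots,q_n$ with $\lambda=\eta^2$ and $Q=\eta^{-3}$. It shows that gate $0$ is closed up to time $2^{2^{n-1}}$, which exceeds $T_0^{3/2}$ for large $n$. With Lemma C.3 and the bound on $F(v^{(1)})$, this proves the case $j=0$.

Assume the statement up to some $j<N$, and write $T=T_j$ and $T'=T_{j+1}$. By the definition of $T'$, Lemma C.2 applies to every quiet step in $[T,T')$. We use $T\ge\eta^{-100}$ and $\kappa_i\ge\eta$ freely to absorb lower-order terms. By (a), (C.4) and descent,
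$$\varphi(x)+\omega\le\varphi(x_j)+M\eta^{1/2}\qquad\text{whenever }m\ge T\text{ and }x\le2^{n+2}. \tag{C.10}$$
In particular, $x\ge x_j-M\eta^{1/2}$ from time $T$ on.

*Step 1: the wait is long.* Gate $j$ is closed on $[T,T^{3/2}]$. For $j=0$ this was shown above. For $j\ge1$, part (b) and (C.7) give
$$D(y_k)\ge\eta T^2/500-3\Lambda T^{3/2}\ge\Lambda\qquad(k\in\mathcal G_j).$$
By Lemma C.3, $x\le x_j+\eta^{1/3}$ on this interval. Then (C.10) gives $\omega\le M\eta^{1/3}$, and (C.4) shows that the iterate is at vertex $j$. Hence $T'>T^{3/2}$.

*Step 2: the wait ends before another member of the gate recovers.* Let $j\ge1$, $k=k_j$ and $\kappa=\kappa_{i_j}$. Call a quiet step in $[T,T')$ of type 1 or type 2 according to the two cases of Lemma C.2(iii).

The quantity $\max\{D(z_k),2\Lambda\}$ is at most $200\kappa T$ at time $T$. It decreases by at least $\kappa$ at a step of type 1. It is unchanged at a step of type 2, and it increases by at most $1$ at a loud step. So it never exceeds $201\kappa T$, and there are at most $201T$ steps of type 1.

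Thus at most $202T$ steps are loud or of type 1. By (C.7), each of them raises $D(y_k)$ by at most $202\kappa T$. Each step of type 2 lowers $D(y_k)$ by at least $\Lambda/2$. Since $D(y_k)$ starts at most at $200\kappa T^2$ and never falls below $-\Lambda$,
$$T'-T\le202T+\frac2\Lambda\big((200+202^2)\kappa T^2+\Lambda\big)\le\frac{10^5\kappa T^2}{\Lambda}.$$

Every other member $k'$ of $\mathcal G_j$ has level at least $i_j+1$. By (b) and (C.7), throughout $[T,T']$,
$$D(y_{k'})\ge\Big(\frac B{1000}-3\cdot10^5\Big)\kappa T^2\ge\Lambda.$$
So $y_{k'}\le\eta$ on $[T,T']$.

*Step 3: the iterate reaches the next vertex.* For $k\in\mathcal S_j$ and $2T\le m\le T'$, Lemma C.2(i) and (C.7) give
$$D(y_k)\ge-\Lambda+(T-\eta^{-14})-3\Lambda\eta^{-14}\ge\Lambda.$$
Since $\mathcal G_{j+1}\subseteq\mathcal S_j$, gate $j+1$ is closed on $[2T,T']$. By Step 1 and Lemma C.3, $x\le x_{j+1}+\eta^{1/3}$ up to time $T'$.

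Now let $v=v^{(T')}$. Every pair of partners contains a switch that lies in $\mathcal S_j$, or lies in $\mathcal G_j$ and differs from $k_j$. The brake of that switch is at most $\eta$. Hence $\omega\le M\eta^{1/2}$, and $\|v-V(x)\|_\infty\le M\eta^{1/2}$ by (C.4). Since $v$ is not at vertex $j$ and $x\ge x_j-M\eta^{1/2}$, we have $x>x_j+\eta^{1/4}$.

A coordinate in the support of $V(x_{j+1})$ is, along $V$, affine and nonnegative on $[x_j,x_{j+1}]$ and at least $1$ at $x_{j+1}$. It is also $1$-Lipschitz. So it is at least $\eta^{1/4}/2$ at $V(x)$, and it exceeds $\eta^3$ at $v$. Step $T'$ is quiet, so convexity, (C.8) and (C.2) give
$$F(v)\le F(V(x_{j+1}))+g'\big(v-V(x_{j+1})\big)\le\eta\varphi(x_{j+1})+M\eta^2.$$
This proves (a) for $j+1$.

*Step 4: the next gate is deep.* Let $k\in\mathcal G_{j+1}$ have level $i$. By Lemma C.2(ii), all but at most $T+\eta^{-14}\le2T$ of the steps before $T'$ raise $D(z_k)$ by an amount in $[\kappa_i/100,100\kappa_i]$. The other steps change it by at most $1$. The initial depths are at most $30\Lambda$ in absolute value. Therefore
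$$\kappa_im/100-3T\le D(z_k^{(m)})\le100\kappa_im+3T\qquad(1\le m\le T'). \tag{C.11}$$
Inserting (C.11) into (C.7) and summing over $m<T'$ yields
$$\frac{\kappa_iT'(T'-1)}{400}-2TT'\le D(y_k^{(T')})\le50\kappa_iT'^2+4TT'.$$
By Step 1, $T\le T'/\sqrt T\le\eta^{49}\kappa_iT'$. The terms containing $T$ are thus negligible, and (b) follows for $j+1$. ∎

### C.4 Completion of the Proof

By Lemma C.4,
$$T_N\ge T_0^{(3/2)^N}\ge2^{2^{2^{n-1}}}.$$
For $m\le T_N$ we have $x^{(m)}\le2^{n+1}$. The first residual then gives $\bar x^{(m)}\ge2^n$, and hence
$$F(v^{(m)})\ge\eta\,2^nB^{2n}. \tag{C.12}$$
At $V(2^{n+2})$ we have $\bar x=0$ and $|f_{\sigma,i}|\le2^{i+1}+3\le2^{n+2}$. By (C.2), $F^*\le17\,\eta\,2^nB^n$. So $F(v^{(m)})\ge(B^n/17)F^*$ for all $m\le T_N$.

Given a large $p$, take $n=\lfloor(p-2)/9\rfloor$. Then $n-1\ge p/10$ and $B^n/17\ge2^p$. Add $p-9n-2$ further coordinates, each with objective $\frac12(v_i-1)^2$ and starting value $1$. They never move, and they change neither $F(v^{(m)})$ nor $F^*$.

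Finally, Definition 3.1 is invariant under positive rescaling of each coordinate and of $F$. Rescale the coordinates so that $v^{(1)}$ becomes the all-ones vector. All data are then dyadic rationals with $O(p)$ bits. Multiplying $F$ by $2\cdot4^e\ge1/\eta$, for a suitable integer $e=O(p)$, gives the integer form stated in the theorem, with one row of $X$ for each residual or added coordinate. After this scaling, (C.12) also gives $F(v^{(m)})\ge2^p$. ∎
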